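# Faster Real-Number Algorithms for Linear Programming over the Algebraic and the Real Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of arithmetic operations and comparisons needed to solve a linear program with $m$ inequalities, $n$ variables, and a constraint matrix of full column rank. If the coefficients are real algebraic integers, and the degree $d$ and conjugate size $L$ of the program are given, a deterministic algorithm solves it in $O(m^{38}\min\{\log(dL),(mn)^3\})$ operations. The second bound, $O(m^{41}n^3)$, holds for arbitrary real coefficients. It is at most $O(m^{44})$, whereas the best previous bound known to us is $O(m^{50})$. The gain comes from a new implementation and analysis of the recursive price search behind the recent solution of Smale's ninth problem. All bounds refer to the unit-cost real-number model. We make no claim about bit complexity.

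**Key Words.** Linear programming, Algebraic numbers, Real-number model, Price search, Lattice basis reduction.

## 1. Introduction

In the real-number model, an algorithm is charged one unit for each addition, subtraction, multiplication, division, or comparison. We study in this model the linear program (LP)

$$\text{(P)}\qquad \max\ c^Tx\quad\text{subject to}\quad Ax\le b,$$

where $A$ is an $m\times n$ matrix of full column rank and $n\ge2$. To *solve* (P) is to report that it is infeasible, to report that it is unbounded, or to produce optimal primal and dual solutions.

Adler and Beling [1, Theorem 3.1] solved (P) for real algebraic integer coefficients in time polynomial in $m$, the degree $d$ of the field generated by the coefficients, and a measure $L$ of their conjugates. Beling [3] treated such problems in the rational-number model. Vavasis and Ye [12] obtained a bound for real data in terms of a condition number of $A$.

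In 2026 OpenAI [10] removed all dependence on the data. Its algorithm rests on a recursive *price search*, which builds on work of Soleymani and Farina [11]. In dimension $N$ and range $R$, this search makes $O(N^{60}\log(NR))$ queries. Comin [4] lowered the exponent to $38.5$. Li, Tang, and Fang [9] obtained the exponent $36$ for LPs and controlled the work between queries. They solve (P) in $O(m^{50})$ operations, the best general bound of which we are aware.

In this paper we solve (P) in $O(m^{38}\log(dL))$ operations under the hypotheses of [1], and in $O(m^{41}n^3)$ operations for arbitrary real data. Both bounds follow from a price search with query exponent below $30$ that spends $N^{8+o(1)}$ operations per query.

The main new device is a way of storing the weights that guide the search. These weights are functions of several unknown real numbers, and their exact descriptions grow rapidly. The search in [9] uses contracting updates so that the weights can be compressed. We instead bisect an interval whenever a comparison falls inside it, and discard the resulting partitions after a short while. The errors this causes are charged to one-dimensional densities (Proposition 3.3). No contraction is needed, so the parameters of the recursion can be chosen with little regard to storage. A simpler accounting of thresholds (Proposition 3.2) reduces the branching further.

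Much of the surrounding framework is not ours.

- From [10], as described in [2], [4], and [9], we take the recursion with medians, pivots, and weights lent to recursive calls. We also take the plan of collecting multiplicatively independent scales and restarting.
- The reweighting in the analysis is a boosting argument in the sense of [6]. Averaging over the pivot is due to [4].
- From [9] we take lists of order statistics, pricing by minimum-cost flow, and the sharing of scales between subproblems. That paper also divides the recursion into bands linked by pairwise data, and compresses logarithms to $N^{4+o(1)}$ bits.
- Sign-preserving compression originates with Frank and Tardos [5].

We prove everything we need from this list.

Section 2 collects the classical results that we use. Section 3 develops the search. Section 4 applies it to algebraic integers, and Section 5 to arbitrary real numbers. Section 6 contains some remarks.

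## 2. Algebraic and Algorithmic Preliminaries

Our machine addresses its memory at unit cost, and it has no instruction for integer parts, roots, or logarithms. It can round a number of magnitude at most $2^\beta$, or raise a number to a $\beta$-bit integer power, in $O(\beta)$ operations. We write $\log$ for the base-2 logarithm and $\|\cdot\|$ for the Euclidean norm. The integer $N$ always exceeds a sufficiently large absolute constant, and $o(1)$ refers to $N\to\infty$.

DEFINITION. The *conjugate norm* $\|\alpha\|_*$ of an algebraic integer $\alpha$ is the largest modulus of its conjugates. If the coefficients of (P) are algebraic integers with largest conjugate norm $\Theta$, the *conjugate size* of (P) is $L=n\log(n\Theta)$. Its *degree* $d$ is the degree of the field they generate.

PROPOSITION 2.1 [1, Proposition 3.1]. *The conjugate norm is subadditive and submultiplicative. If $\alpha\neq0$, then $\|\alpha\|_*^{1-\deg\alpha}\le|\alpha|\le\|\alpha\|_*$.*

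The numbers whose magnitudes we shall estimate belong to the following class. Here $c_0$ is an absolute constant, large enough for the constructions of Section 4.

DEFINITION. Fix a list of real numbers, called the *data*. A nonzero number is *tame* if it is the quotient of the values, at the data, of two integer polynomials, each of degree at most $N^{c_0}$ and with absolute coefficient sum at most $2^{N^{c_0}}$.

Applying Proposition 2.1 to the numerator and denominator gives the next bound.

COROLLARY 2.1. *Suppose the data are algebraic integers in a field of degree $d$, with conjugate norms at most $\Theta$, where $\Theta\ge1$. Then every tame $\alpha$ satisfies $|\log|\alpha||\le2dN^{c_0}\log(2\Theta)$.*

We also need two classical algorithms.

PROPOSITION 2.2 [7, Section 3.2]. *Consider $O(N)$ linear inequalities in at most $N$ variables, with $O(N)$-bit integer coefficients. Suppose their solutions have norm at most $2^{O(N)}$ and include a cube of side $2^{-O(N)}$. Then the ellipsoid method finds a solution with $O(N^3)$-bit entries in $O(N^8)$ operations.*

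The count allows for $O(N^3)$ iterations, each of which rounds $O(N^2)$ numbers of $O(N^3)$ bits.

PROPOSITION 2.3 [8]. *Let a lattice of rank $p$, determinant $\Delta$, and minimum length $\lambda$ be given by a Gram matrix with $\beta$-bit numerators and a $\beta$-bit common denominator. Using $O(p^4\beta)$ arithmetic operations on $O(p\beta)$-bit integers, we can find a basis whose first vector has length at most $\min\{2^{p/2}\lambda,\,2^{p/4}\Delta^{1/p}\}$. No vector of this basis is longer than $2^{p/2}$ times the longest of any $p$ independent lattice vectors.*

In the same notation, Minkowski's theorem gives $\Delta\ge(\lambda/\sqrt p)^p$.

## 3. Price Search

A search submits *queries* $x\in\mathbb R^N$ and receives *answers* $\sigma\in\{-1,1\}^N$. We fix a range $R$ with $1\le\log R\le N^{10}$.

DEFINITION. A *hypothesis* consists of a sign $h$, a nonempty set $S\subseteq\{1,\dots,N\}$, and a vector $z\in[0,R+1]^S$. Put
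$$u_j(x)=z_j-hx_j,\qquad u(x)=\max_{j\in S}u_j(x).$$
The hypothesis is *consistent with margin $\gamma$* if, at every query $x$ that is made, $\sigma_j=h$ for all $j\in S$ with $u_j(x)\ge u(x)-\gamma$.

Our goal is one vector $x$ with $u(x)<0$ for all consistent hypotheses. We give every vector an additional coordinate, of index $0$ and value zero, and we put $u_0=0$. Throughout this section, $\chi=2\cdot10^{-5}$.

We first describe how a single trial vector is chosen.

DEFINITION. A *bidder* has a sign $h$ and a set of *options*, consisting of $0$ and at most six other indices. Option $j$ carries a real bid $\beta_j$, with $\beta_0=0$. Its *utility* at $y$ is $\beta_j-hy_j$. The bidder's *gain* at $y$ under feedback $\xi\in[-1,1]^N$ is the minimum of $h\xi_j$ over its best options, that is, those of largest utility.

PROPOSITION 3.1. *Given $N^{7+o(1)}$ bidders with nonnegative weights of total $w$, we can find in $N^{8+o(1)}$ operations a vector $y$ at which the weighted sum of gains is at most $\chi w$ for every feedback.*

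PROOF. Let $K=\lceil43/\chi\rceil$. For each sign and each pair $j<k$, consider the bidders of that sign having both options. Cut the line at the weighted $K$-quantiles of their values $\beta_j-\beta_k$. This gives $O(1)$ classes, each a point or an open interval, and each open class holds at most $1/K$ of their weight.

Group the bidders by sign, options, and classes. There are $G=O(N^6)$ groups. Replace every bidder by a fixed member of its group. At any $y$, the comparison of $j$ with $k$ can change only in the open class containing $h(y_j-y_k)$. A bidder has at most 21 pairs, so the best options change for weight at most $21w/K$. Next round the group weights down to multiples of $w/(KG)$. The two steps change the weighted gain by at most $43w/K$ and leave $O(N^6)$ bidders of equal weight.

It now suffices to find $y$ and assign each bidder a best option so that the signs assigned to each $j\ge1$ sum to zero. The total gain is then nonpositive. We use successive shortest paths, starting from $y=0$ and inserting one bidder at a time at a best option.

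Draw an arc $j\to k$ for each positive bidder at $j$ having option $k$, and for each negative bidder at $k$ having option $j$. Its length is the utility lost by moving that bidder. This length is nonnegative and equals a constant plus $y_k-y_j$. The move transfers one unit of signed sum from $j$ to $k$.

Suppose the new bidder is at $j\ne0$. Find a shortest path from $j$ to $0$ if it is positive, and from $0$ to $j$ if it is negative. The bidder itself supplies such a path. Subtract from $y$ the distances from the start, truncated at the length of the path, and add a common constant to restore $y_0=0$. All lengths remain nonnegative, and those on the path become zero. A simple path uses no bidder twice, so making its moves restores the balance. With a heap for each ordered pair of indices, an insertion costs $O(N^2\log N)$. ∎

We next define the recursion, postponing the choice of the trial vectors. Put
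$$J=19700,\qquad r=J+2\cdot4400=28500,\qquad H=\lceil\sqrt{\log N}\,\rceil,\qquad \rho=\lceil\log^2N\rceil,$$
and let $D$ be the least odd integer with $(2/1.42)^D>N$.

The recursion is a tree whose leaves have depth $D$. An internal node $v$ is *long* if its depth is divisible by $H$. It has $\rho_vr$ children, where $\rho_v=\rho$ if $v$ is long and $\rho_v=1$ otherwise. Before calling each child, it chooses a *proposal* $y\in\mathbb R^N$. The *history* of a node is the sequence of proposals on the path leading to it. Every node returns a list of $J$ vectors.

- A leaf queries the coordinatewise median $\bar x$ of its history and returns $J$ copies of $\bar x+\sigma$.
- An internal node pools the $\rho_vrJ$ vectors returned by its children and sorts each coordinate increasingly. Its $i$th vector consists of the entries of rank $\rho_v(4400+i)J$.

Fix a completed run and a hypothesis. For a threshold $t$, let $f_v(t)$ be the fraction of the vectors $x$ returned by $v$ that have $u(x)\ge t$.

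For $T\in S^6$, consider the bidder with sign $h$ and bids $z_j-t$ for $j\in T$. If $v'$ was called with proposal $y$, let $g_{v'}(T,t)$ be this bidder's gain at $y$ under feedback $\operatorname{sign}(x-y)$, averaged over the vectors $x$ returned by $v'$. For $i\in S\cup\{0\}$, define

$$U_v(T,t)=\kappa_v\prod_{v'}\Big[(1-2\chi)\big(1+\tfrac1{10}g_{v'}(T,t)\big)+\chi U_{v'}(T,t)\Big],\tag{3.1}$$

$$W_v(i,T)=\kappa_v\prod_{v'}\Big[1-2\chi+\chi W_{v'}(i,T)+\chi U_{v'}(T,u_i(y))\Big].\tag{3.2}$$

The products run over the children of $v$, each with its own proposal $y$. We take $\kappa_v=e^{-\rho}$ at long nodes and $\kappa_v=1$ elsewhere. At leaves, $U_v=W_v=1$. These quantities occur only in the analysis.

DEFINITION. Let $\mu$ be a probability distribution on $S$. The pair $(\mu,t)$ is *admissible* at a node of depth $p$ if
$$\mu_j\ge\frac{4^{n_j}}{1.42^{\,p}N}\qquad(j\in S),$$
where $n_j$ counts the proposals $y$ in the history with $u_j(y)>t$.

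The next result holds however the proposals are chosen. In $\mathbb E_\mu$, the index $i$ and the entries of $T$ are independent with distribution $\mu$.

PROPOSITION 3.2. *Let the hypothesis be consistent with margin 2. If $(\mu,t)$ is admissible at $v$ and $f_v(t)>0$, then*
$$\mathbb E_\mu\ln U_v(T,t)+4\,\mathbb E_\mu\ln W_v(i,T)\ \ge\ 55+275f_v(t).$$

PROOF. We argue upward from the leaves. At a leaf, $u_j(\bar x)>t$ would give $n_j>D/2$ and hence $\mu_j>1$. Thus $u(\bar x)\le t$. Consistency gives $u(\bar x+\sigma)\le u(\bar x)-1$, so $f_v(t)=0$.

Now let $v$ be internal, and let $v'$ be a child with proposal $y$. Since $5\ln(1/\chi)+\ln2<55$, induction gives, for every $(\mu',t')$ admissible at $v'$,

$$\mathbb E_{\mu'}\ln\big(1+\tfrac\chi2U_{v'}(T,t')\big)+4\,\mathbb E_{\mu'}\ln\big(1+\chi W_{v'}(i,T)\big)\ge275f_{v'}(t').\tag{3.3}$$

This also holds when $f_{v'}(t')=0$, because the left side is nonnegative.

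By (3.1) and (3.2), the child contributes at least $5\ln(1-2\chi)+\Gamma_1+\Gamma_2$ to the expression in the proposition, where
$$\Gamma_1=\mathbb E_\mu\ln\big(1+\tfrac1{10}g_{v'}(T,t)\big),$$
$$\Gamma_2=\mathbb E_\mu\ln\big(1+\tfrac\chi2U_{v'}(T,t)\big)+4\,\mathbb E_\mu\ln\big(1+\chi W_{v'}(i,T)+\chi U_{v'}(T,u_i(y))\big).$$
We claim that

$$\Gamma_1+\Gamma_2\ge0.014f_{v'}(t).\tag{3.4}$$

By concavity of the logarithm, we may bound $\Gamma_1$ for each returned vector separately and then average.

Order $S$ by decreasing $u_j(y)$. Let $\pi$ be the first $0.14$ of the mass of $\mu$, splitting an atom if necessary, normalized to be a distribution. Put $\mu'=(\mu+0.42\pi)/1.42$ and $\theta=4/1.42$. Then $\pi\le\mu/0.14$ and $\mu/1.42\le\mu'\le\theta\mu$. Moreover, $\mu'_j=\theta\mu_j$ for every index lying wholly within that first portion. We shall use
$$\theta^7<\theta^7+\theta^6/0.56<2300,\qquad 275/2300>0.1195,\qquad \ln0.9>-0.1054.$$

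*Case 1: $\mu\{j:u_j(y)>t\}\le0.14$.* Then $(\mu',t)$ is admissible at $v'$. The integrands in (3.3) are nonnegative, so a change of measure gives $\Gamma_2\ge0.1195f_{v'}(t)$. If a returned $x$ has $u(x)<t$, every best option $j\neq0$ satisfies $u_j(y)\ge t>u_j(x)$, and the gain is nonnegative. Hence $\Gamma_1\ge-0.1054f_{v'}(t)$, which proves (3.4).

*Case 2: $\mu\{j:u_j(y)>t\}>0.14$.* Every $i$ in the support of $\pi$ has $u_i(y)>t$, and every $j$ with $u_j(y)>u_i(y)$ lies wholly within the first portion. Thus $(\mu',u_i(y))$ is admissible at $v'$. Put $\bar f=\sum_i\pi_if_{v'}(u_i(y))$. Averaging (3.3) over $\pi$ and changing measure gives
$$275\bar f\le\big(\theta^6/0.14+4\theta^7\big)\,\mathbb E_\mu\ln\big(1+\chi W_{v'}(i,T)+\chi U_{v'}(T,u_i(y))\big).$$
Therefore $\Gamma_2\ge0.1195\bar f$.

For a returned $x$, let $Y=\{j:u_j(y)>\max(t,u(x))\}$ and $p_x=\pi(Y)$. The average of $p_x$ is $1-\bar f$. If $T$ meets $Y$, all best options lie in $Y$ and the gain is 1. This happens with probability at least
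$$1-(1-0.14p_x)^6\ge p_x(1-0.86^6).$$
Since $(1-0.86^6)\ln1.1+0.86^6\ln0.9>0.014$, we obtain $\Gamma_1\ge0.014(1-\bar f)-0.1054\bar f$. Thus $\Gamma_1+\Gamma_2\ge0.014$, and (3.4) again holds.

Finally, suppose exactly $l\ge1$ of the vectors returned by $v$ have $u(x)\ge t$. If $h=1$, one of them has position at least $l$ in the list. In an offending coordinate every smaller entry also offends, so at least $\rho_v(4400+l)J$ pooled vectors have $u(x)\ge t$. If $h=-1$, counting from the other end gives at least $\rho_v(4399+l)J$. In both cases
$$\sum_{v'}f_{v'}(t)\ge\rho_v\big(4399+Jf_v(t)\big).$$
Now $0.014\cdot4399+5r\ln(1-2\chi)>55$ and $0.014J>275$. Summing the contributions gives at least $\rho_v(55+275f_v(t))+5\ln\kappa_v$, which is at least $55+275f_v(t)$. ∎

It remains to choose the proposals so that $U_v$ and $W_v$ are seldom large.

DEFINITION. The *block* of a long node consists of that node and its internal descendants fewer than $H$ levels below it. Blocks whose long nodes have the same depth form a *band*.

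There are $O(\sqrt{\log N})$ bands. A block makes $O(\rho r^H)=N^{o(1)}$ proposals, and the blocks of a band run one after another. They maintain the following objects.

*Densities and cells.* Each band keeps, for every ordered pair $(j,k)$ of distinct indices in $\{0,\dots,N\}$, a piecewise constant density on $I=[-2R-2,2R+2]$. It is initially 1. A block partitions $I$ for each pair into intervals called *cells*, beginning with the single cell $I$.

The *references* of a node are the zero vector and the entries of its history. When the node proposes $y$, we process each pair $(j,k)$ and each $y'$ that is either $y$ or a reference. The cell containing $y_j-y'_k$, if any, is split into two cells of equal mass.

Let $\nu(a)$ count the splits, during the block, of the cell containing $a\in I$. When the block ends, the density is multiplied by

$$1+N^{-60}\,2^{\nu(a)}.\tag{3.5}$$

A cell produced by $\nu$ splits holds the fraction $2^{-\nu}$ of the mass, and there are $N^{o(1)}$ cells. Hence (3.5) multiplies the total mass by at most $1+N^{-59}$.

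*Pieces and accounts.* Take a sign $h$, an index $i\in\{0,\dots,N\}$, and $T\in\{1,\dots,N\}^6$. Consider the vectors $\zeta$ indexed by the members of $(i,T)$, with $|\zeta_j|\le R+1$ and $\zeta_0=0$. A *piece* is a nonempty set of these vectors, obtained by prescribing the cell of $\zeta_j-\zeta_k$ for each of the at most 42 pairs of distinct members. We keep one representative $\zeta$ of each piece.

At each node of the block, a piece owns a *waiting account* and one *active account* for each reference $y'$. The active account stands for the bidder with sign $h$ and bids
$$h\zeta_j-h(\zeta_i-y'_i)\qquad(j\in T).$$
At the start of the block, each account of its long node has weight 1. The total is less than $N^8$. A node deals with each child in three steps.

1. Choose $y$ by applying Proposition 3.1 to the active accounts. Record their best options at $y$, and then split the cells.
2. Lend the fraction $\chi$ of each weight to the corresponding account of the child. Each waiting account lends a further fraction $\chi$ to the child's new active account with reference $y$. Call the child. A child in the block repays its final weights. Any other child repays the loans unchanged.
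3. Replace an active weight $w$ by $(1-2\chi)(1+g/10)w$ plus its repayment. Here $g$ is the gain computed from the recorded options under feedback $\operatorname{sign}(x-y)$, averaged over the returned $x$. Replace a waiting weight $w$ by $(1-2\chi)w$ plus its two repayments.

Whenever a cell is split, each piece prescribing that cell is replaced by its nonempty parts. At every unfinished node of the block, each part inherits the records and half of every weight of the old piece.

No node ends with more total weight than it started with. Indeed, splitting creates no weight, and by induction repayments do not exceed loans in total. By Proposition 3.1, the retained active weight is at most $(1-2\chi)(1+\chi/10)\le1-\chi$ times the former active weight.

Now fix a hypothesis and put $\zeta^*=hz$. The *excess* of the pair $(j,k)$ in a block is
$$\max\{0,\ \nu(\zeta^*_j-\zeta^*_k)-60\log N\}.$$
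For a long node $v$, let $X_v(i,T)$ be the sum of the excesses over the pairs of $(i,T)$ and over all blocks in the subtree of $v$.

PROPOSITION 3.3. *Let $v$ be long, let $y'$ be one of its references, and let $i\in S\cup\{0\}$ and $T\in S^6$. Then both $U_v(T,u_i(y'))$ and $W_v(i,T)$ are at most $4^{X_v(i,T)}$.*

PROOF. We use induction upward through the bands. In the block of $v$, follow the piece for $(h,i,T)$ that contains $\zeta^*$. Let $\nu^*$ be the total number of splits of its cells.

Suppose that, at a proposal $y$, some record of this piece differs from the record that $\zeta^*$ would give. Best options are determined by comparing differences $\zeta_j-\zeta_k$ with numbers $y_j-y''_k$, where $y''$ is $y$ or a reference. One such comparison must therefore come out differently for $\zeta^*$ and for the representative. Their two differences lie in the same cell, so $y_j-y''_k$ lies in that cell too, and the cell is split. Hence at most $\nu^*$ proposals have an incorrect record.

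Evaluate (3.1) and (3.2) within the block with three changes. Use the recorded gains, omit $\kappa_v$, and use the value 1 at children outside the block. By the update rules, the results are $2^{\nu^*}$ times the final weights of our piece. They are therefore at most $2^{\nu^*}N^8$.

We now undo the changes, noting that every term of the recurrences is nonnegative. Correcting the gains at one proposal increases a result by a factor of at most $1.1/0.9<2$. Restoring the values at a long child $v'$ increases it by a factor of at most $4^{X_{v'}(i,T)}$. Both quantities in the proposition are thus at most
$$e^{-\rho}N^8\,4^{\nu^*+\sum_{v'}X_{v'}(i,T)}\ \le\ e^{-\rho}N^8\,4^{2520\log N}\,4^{X_v(i,T)}\ \le\ 4^{X_v(i,T)}.\qquad∎$$

We can now combine the two estimates.

THEOREM 3.1. *Let $1\le\log R\le N^{10}$. A deterministic search with $N^{29.96+o(1)}\log R$ queries and $N^{37.96+o(1)}\log R$ further operations returns a vector $x$ with the following property. Every hypothesis with $z\in[0,R]^S$ that is consistent with margin 3 satisfies $u(x)<0$.*

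PROOF. Run the tree $2\lceil\rho\log R\rceil+1$ times, keeping the densities between runs. Return the coordinatewise median of the first vectors of the root lists.

Since $\ln28500/\ln(2/1.42)<29.96$, the tree has $r^D\rho^{\lceil D/H\rceil}\le N^{29.96+o(1)}$ leaves. A block has $N^{7+o(1)}$ accounts. A representative is found in $O(1)$ operations by Fourier–Motzkin elimination. We store each density in a balanced tree with subtree masses and deferred multipliers, so that bisecting or rescaling an interval costs $O(\log N)$. Each proposal thus costs $N^{8+o(1)}$ operations, which gives the stated counts.

Altogether there are at most $N^{41}$ blocks, so each density ends with mass at most $2|I|$.

Fix a hypothesis as in the theorem. For the analysis only, replace $z$ by a uniformly random $z'\in z+[0,1]^S$. The new hypothesis is consistent with margin 2. By (3.5), the total excess of a pair in a band is at most the logarithm of its final density at $\zeta^*_j-\zeta^*_k$. This difference has a probability density bounded by 1. Jensen's inequality therefore bounds the expected total excess by $\log(2|I|)$. For every $(i,T)$, it follows that the sum of $X_{\rm root}(i,T)$ over all runs has expectation $O(\sqrt{\log N}\log R)$.

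Suppose the first vector of a run has $u(x)\ge0$ for $z$. Then it has $u(x)\ge0$ for every $z'$. The uniform distribution $\mu$ on $S$, with $t=0$, is admissible at the root. Propositions 3.2 and 3.3 give, for every $z'$,
$$55\le(\ln4)\,\mathbb E_\mu\big[X_{\rm root}(0,T)+4X_{\rm root}(i,T)\big].$$
So there are only $O(\sqrt{\log N}\log R)$ such runs, fewer than half of the total. The median therefore has $u(x)<0$. ∎

## 4. Linear Programming over the Algebraic Integers

We connect (P) with the search through the following problem.

DEFINITION. For a real matrix $M$ with $N$ columns and at most $N$ rows, let $V_{1}$ be its kernel and $V_{-1}$ its row space. Let $S_h$ be the largest support of a nonnegative vector in $V_h$. By Farkas' lemma, $S_1$ and $S_{-1}$ partition $\{1,\dots,N\}$. The *partition problem* is to find these sets.

From now on $N$ is a sufficiently large fixed multiple of $m$, and matrices are padded with zero columns. Every entry of $M$ is, up to sign, $0$, $1$, or one of the data.

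PROPOSITION 4.1. *Solving (P) reduces to solving two systems $Gv=g$, $v\ge0$, with $O(m)$ rows and columns. Each system can be solved with $O(m)$ partition problems, whose data are the coefficients of (P), and $O(m^3)$ further operations.*

PROOF. Write free variables as differences of nonnegative ones and add slacks. The first system expresses $Ax\le b$. The second adds $A^Ty=c$, $y\ge0$, and $b^Ty=c^Tx$. By duality, the two outcomes solve (P).

A system is feasible exactly when the last column of $[G,-g]$ belongs to $S_1$. If it is feasible, go through the columns of $G$, deleting each one whose removal preserves feasibility. The remaining columns are independent, and Gaussian elimination gives a solution. ∎

The search will operate on logarithms of magnitudes. The next definition also allows these logarithms to be compressed, as Section 5 requires.

DEFINITION. A *decoder* of length $\Lambda\ge1$ and cost $C$ accepts or rejects any nonzero real number in at most $C$ operations. It accepts 1, and $\log|\alpha|$ is bounded on the accepted numbers. Each accepted $\alpha$ has a real *code* $\varphi(\alpha)$ with $|\varphi(\alpha)|\le2^\Lambda$, and the decoder returns an estimate $\tilde\varphi(\alpha)\in(\varphi(\alpha)-1,\varphi(\alpha)]$. We require

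$$\operatorname{sign}\Big(\gamma+\sum_{i=1}^l\epsilon_i\log|\alpha_i|\Big)=\operatorname{sign}\Big(\gamma+\sum_{i=1}^l\epsilon_i\varphi(\alpha_i)\Big)\tag{4.1}$$

whenever the $\alpha_i$ are accepted, $\epsilon_i=\pm1$, $l\le2N$, and $|\gamma|\le N^3$.

Every query corresponds to a true scaling of the coordinates, which we never have to compute.

PROPOSITION 4.2. *Fix a decoder and $x\in\mathbb R^N$. There is $X\in\mathbb R^N$ such that, for all accepted $\alpha,\beta$ and all $j,k$, the numbers*
$$\log|\alpha/\beta|+X_j-X_k\qquad\text{and}\qquad\psi=\varphi(\alpha)-\varphi(\beta)+x_j-x_k$$
*agree after truncation to $[-N^2,N^2]$.*

PROOF. Whenever $\psi\le N^2$, impose
$$X_j-X_k\le\max(\psi,-N^2)-\log|\alpha/\beta|.$$
Consider such constraints around a simple cycle. With codes in place of logarithms, their right sides would sum to at least $\sum(x_j-x_k)=0$. By (4.1) the actual sum is also nonnegative. The right sides are bounded below, so we may take their infimum for each $(j,k)$. The resulting finite system has no negative cycle and hence has a solution. Using the constraints for both $(\alpha,\beta,j,k)$ and $(\beta,\alpha,k,j)$ gives the assertion. ∎

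We next show how to answer a query.

PROPOSITION 4.3. *Given $M$, $x$, and a decoder of cost $C$, we can do one of the following in $O(N^8+N^2C)$ operations.*

(i) *Find a tame number that the decoder rejects.*

(ii) *Find for each $j$ a sign $\sigma_j$ and a vector $p\in V_{\sigma_j}$, all of whose nonzero entries are accepted, such that $p_j>0$ and*
$$\varphi(p_k)-\varphi(p_j)+\sigma_j(x_j-x_k)\le-N\quad\text{whenever }p_k<0.\tag{4.2}$$

PROOF. We decode $O(N^2)$ tame numbers and stop if one is rejected. Let $X$ be as in Proposition 4.2.

*A basis.* Eliminate row by row, discarding zero rows. In the current row, pivot on the nonzero entry $\alpha_j$ that maximizes $\tilde\varphi(\alpha_j)+x_j$. These entries are ratios of minors of $M$, and $|\alpha_k|2^{X_k}\le2|\alpha_j|2^{X_j}$ for all $k$. Back substitution gives basic indices $B$, nonbasic indices $F$, and a matrix $Z$ of ratios of minors with
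$$V_1=\{p:p_B=Zp_F\},\qquad V_{-1}=\{q:q_F=-Z^Tq_B\}.$$
By the pivot rule, the scaled entries $\hat Z_{ij}=Z_{ij}2^{X_j-X_i}$ have magnitude at most $3^N$.

*Components.* Join $i\in B$ to $j\in F$ if $Z_{ij}\ne0$ and $\tilde\varphi(Z_{ij})+x_j-x_i\ge-20N$. Note that $\varphi(1)=0$ by (4.1). For a joined pair we therefore know an integer within 2 of $\log|\hat Z_{ij}|$. For any other pair, $|\hat Z_{ij}|\le2^{1-20N}$.

Let $K$ be a connected component and fix $o\in K$. Multiplying along a spanning tree gives numbers $\xi_j>0$ with
$$|\log\xi_j-(X_j-X_o)|\le2N\qquad(j\in K).$$
Each $\xi_j$ is a product of fewer than $N$ factors $|Z_{ik}|^{\pm1}$ and a power of two with exponent $O(N^2)$. The matrix $Z'=(Z_{ij}\xi_j/\xi_i)$, restricted to $K$, has entries of magnitude at most $2^{6N-1}$. Round them to multiples of $2^{-20N}$, obtaining $Z''$.

*An approximate solution on $K$.* Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complementary spaces $\{(Z''a,a)\}$ and $\{(a',-Z''^Ta')\}$. Put $\delta=2^{-14N}/N$. The function
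$$\tfrac12w^T(\delta\Pi+\Pi'/\delta)w-\sum_j\ln w_j$$
has a minimizer $w>0$. With $p^*=\Pi w$ and $q^*=\Pi'w/\delta$, stationarity gives
$$p^*_j+\delta q^*_j=w_j,\qquad \delta p^*_j+q^*_j=1/w_j.$$
Multiplying and summing yields $\delta(\|p^*\|^2+\|q^*\|^2)=|K|$. So both vectors have norm at most $N2^{7N}$ and entries at least $-2^{-7N}$, and $p^*_j+q^*_j\ge2-2^{1-7N}$.

Consider now the following conditions on $(a,a')$. Their entries have magnitude at most $2^{8N}$. The vectors $(Z''a,a)$ and $(a',-Z''^Ta')$ have entries at least $-2^{1-7N}$, and their sum has entries at least $3/2$. By the preceding paragraph these conditions hold on a cube of side $2^{-14N}$, so Proposition 2.2 finds a solution. The vectors $p'=(Z'a,a)$ and $q'=(a',-Z'^Ta')$ then satisfy
$$p'_j,\ q'_j\ge-2^{-6N},\qquad p'_j+q'_j\ge1\qquad(j\in K).$$
An ellipsoid iteration in dimension $|K|$ rounds $O(|K|^2)$ numbers, so the total cost over all components is still $O(N^8)$.

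*Exact vectors.* Define $p\in V_1$ by $p_j=\xi_ja_j$ on $F\cap K$ and $p_j=0$ on $F\setminus K$. Define $q\in V_{-1}$ by $q_i=a'_i/\xi_i$ on $B\cap K$ and $q_i=0$ on $B\setminus K$. Each entry is a sum of at most $N$ terms, each a product of at most $N$ ratios of minors and a rational of $O(N^3)$ bits. The nonzero entries are thus tame, and we decode them.

Put $\hat p_k=p_k2^{X_o-X_k}$ and $\hat q_k=q_k2^{X_k-X_o}$. On $K$, these agree with $p'_k$ and $q'_k$ within a factor $2^{2N}$. Off $K$, their magnitudes are at most $N2^{1-20N}2^{10N}$. Hence every negative entry of $\hat p$ or $\hat q$ has magnitude at most $2^{-4N}$.

For $j\in K$, choose $\sigma_j=1$ and the vector $p$ if $p'_j\ge1/2$. Otherwise choose $\sigma_j=-1$ and the vector $q$. The chosen scaled entry at $j$ is at least $2^{-2N-1}$, so Proposition 4.2 gives (4.2). ∎

PROPOSITION 4.4. *Given a decoder of length $\Lambda\le N^9$ and cost at most $N^{6+o(1)}$, we can, in $N^{37.96+o(1)}\Lambda$ operations, either solve the partition problem or find a rejected tame number.*

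PROOF. Apply Theorem 3.1 with $R=N^22^{\Lambda+1}$, answering queries by Proposition 4.3. Suppose nothing is rejected. Fix $h$ with $S_h\ne\emptyset$ and a nonnegative $v\in V_h$ with support $S_h$.

Consider a query $x$ and an index $j\in S_h$ with $\sigma_j=-h$. The associated vector $p$ is orthogonal to $v$. Hence some $k\in S_h$ has $p_k<0$ and $p_jv_j\le N|p_k|v_k$. For this $k$, impose on an unknown $z\in\mathbb R^{S_h}$ the constraint
$$z_j-z_k\le\varphi(p_k)-\varphi(p_j)+\log N.$$
With logarithms in place of codes, all these constraints are satisfied by $z_j=\log v_j$. By (4.1) they have no negative cycle. Shortest-path distances, translated by a constant, give a solution $z\in[0,R]^{S_h}$.

By (4.2), the hypothesis $(h,S_h,z)$ has $u_j(x)-u_k(x)\le\log N-N<-3$ at each such query. It is therefore consistent with margin 3. The final vector $x$ satisfies $hx_j>z_j\ge0$ on $S_h$, so its signs give the partition. ∎

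We now reach the first bound for (P). As in [1], the numbers $d$ and $L$ are part of the input.

THEOREM 4.1. *If the coefficients of (P) are real algebraic integers and $\log(dL)\le m^6$, then (P) can be solved in $O(m^{38}\log(dL))$ operations.*

PROOF. Accept $\alpha$ if $|\log|\alpha||\le2^\Lambda$, and put $\varphi(\alpha)=\log|\alpha|$. Repeated squaring and binary search give a decoder of cost $O(\Lambda)$. By Corollary 2.1, a choice $\Lambda=O(\log(mdL))$ accepts every tame number. By Proposition 4.4, it suffices to solve each system $Gv=g$, $v\ge0$, of Proposition 4.1 with two partition problems.

The first decides feasibility. Suppose the system is feasible. Nonzero vertex coordinates, and nonzero differences of them, are tame. By $O(\Lambda)$ squarings, compute a power of two $K$ with $2^{\Lambda+1}+\log N<\log K\le2^{O(\Lambda)}$. The objective vector $w=(K,K^2,\dots)$ is positive and takes distinct values at distinct vertices. Thus $w^Tv$ has a unique minimizer $v^*$, which is a vertex.

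The second partition problem comes from writing
$$Gv=\tau g,\qquad G^Ty\le\tau w,\qquad w^Tv=g^Ty,\qquad v\ge0,\quad\tau\ge0$$
as equations in nonnegative variables. Solutions with $\tau>0$ exist, and they have $v=\tau v^*$. If $\tau=0$, feasibility gives $g^Ty\le0$ and hence $v=0$. The partition therefore reveals the support of $v^*$, from which elimination recovers $v^*$.

The new data are integers whose logarithms are $2^{O(\Lambda)}$. By Corollary 2.1, a decoder of length $O(\log(mdL))$ again suffices. ∎

## 5. Extension to Arbitrary Real Input

For real data, tame numbers obey no bound like Corollary 2.1. However, their logarithms cannot be very independent. The following is our version of the counting argument of [10].

PROPOSITION 5.1. *Let the data be the coefficients of (P). There is an integer $s=O(mn\log m)$, with $s\ge N$, such that any $s$ tame numbers $\alpha_i$ satisfy $\big|\sum_iu_i\log|\alpha_i|\big|\le1$ for some nonzero $u\in\{-1,0,1\}^s$.*

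PROOF. Write $\alpha_i=F_i/G_i$ as in the definition of tameness. For $Y\subseteq\{1,\dots,s\}$, form the polynomial
$$P_Y=\prod_{i\in Y}F_i\prod_{i\notin Y}G_i.$$
Together these involve at most $E=(sN^{c_0}+1)^{mn+m+n}$ monomials. The sum of any subfamily has coefficients of magnitude at most $2^{s+sN^{c_0}}$. For a suitable $s=O(mn\log m)$ we have $2^s>E(s+sN^{c_0}+2)$. Two of the $2^{2^s}$ subfamilies then have the same sum. This gives a nontrivial relation among the $P_Y$ with coefficients in $\{-1,0,1\}$.

At the data, every $P_Y$ is nonzero. If the conclusion failed, any two of these values would differ in magnitude by a factor greater than 2. The largest term of the relation would then exceed all the others together, a contradiction. ∎

We next build a decoder for the numbers that depend in this way on a given list.

PROPOSITION 5.2. *Let $s\ge N$, and suppose the numbers $2^{t_1},\dots,2^{t_s}$ are given, where $t\in\mathbb R^s$. In $O(s^{15})$ operations we can construct a decoder of length $O(s^2)$ and cost $O(s^3)$. It accepts $\alpha$ whenever $|\log|\alpha|-u^Tt|\le1$ for some $u\in\{-1,0,1\}^s$.*

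PROOF. Put $\varepsilon=s^{-4}$ and $\Omega=2^{2s^2}$. We construct vectors $w_1,\dots,w_q$ forming part of a basis of $\mathbb Z^s$. Let $v_1,\dots,v_q$ be their Gram–Schmidt vectors, and put
$$\Delta_i=\prod_{l\le i}\|v_l\|^2,\qquad c_i=\frac{v_i^Tt}{\|v_i\|^2},\qquad t^{(i)}=t-\sum_{l\le i}c_lv_l.$$
Each $\Delta_i$ is a positive integer. The vector $\Delta_{i-1}v_i$ is integral, and so is $\Delta_i$ times the matrix of the projection orthogonal to $w_1,\dots,w_i$.

*Construction.* At step $i$, stop with $q=i-1$ if $\|t^{(i-1)}\|_\infty\le\Omega^2$. Otherwise let $\mathcal L$ be the projection of $\mathbb Z^s$ orthogonal to $w_1,\dots,w_{i-1}$. It has rank $p=s-i+1$ and determinant $\Delta_{i-1}^{-1/2}$. Choose a rational direction in its span within angle $\varepsilon/\Omega$ of $t^{(i-1)}$. Resolving vectors along and across this direction, define
$$\|v\|_\omega^2=\|v^\parallel\|^2/\omega^2+\|v^\perp\|^2/\varepsilon^2.$$
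Apply Proposition 2.3 for $\omega=\varepsilon,2\varepsilon,4\varepsilon,\dots$, until the first basis vector has $\|v\|_\omega\le1$. Take this vector as $v_i$. Lift it to an integer vector $w_i=v_i+\sum_{l<i}\mu_{il}v_l$ with $|\mu_{il}|\le1/2$.

*Lengths.* Call the step *stretched* if it ends with $\omega>\varepsilon$. In that case the trial at $\omega/2$ failed, so the determinant bound gives
$$\|v_i\|\le\omega\le2^{1+p^2/4}\varepsilon^{1-p}\Delta_{i-1}^{-1/2}\le\Omega\,\Delta_{i-1}^{-1/2}.$$
In any other step, $\|v_i\|\le\varepsilon$. Hence $\Delta_i\le\Omega^2$ and $\|v_i\|\le\Omega$ throughout. We claim further that

$$\sum_i\log\max(1,\|v_i\|)=O(s^2).\tag{5.1}$$

The first step is stretched, since nonzero integer vectors have length at least 1. Let a stretched step $i$ be followed by $j\ge0$ unstretched ones. The failure at $\omega/2$ shows that $\mathcal L$ has minimum length at least $2^{-s}$ in the norm $\|\cdot\|_\omega$. Apply Minkowski's theorem and Hadamard's inequality, in this norm, to the sublattice generated by the projections of $w_i,\dots,w_{i+j}$. Since $\|v\|_\omega\le\|v\|/\varepsilon$, we obtain
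$$(2^{-s}/\sqrt s)^{j+1}\le\prod_{l=i}^{i+j}\|v_l\|_\omega\le\prod_{l=i+1}^{i+j}\frac{\|v_l\|}{\varepsilon}.$$
Also $\|v_i\|\ge\varepsilon2^{-s}$. Thus the negative terms of $\sum_i\log\|v_i\|$ have total magnitude $O(s^2)$. The whole sum is at most $\log\Omega$, which proves (5.1).

*Separation.* Call $i$ *free* if $\|v_i\|\ge4\varepsilon$. The component of $v_i$ orthogonal to $t^{(i-1)}$ has length at most $2\varepsilon$. For free $i$, the angle between their lines therefore has sine at most $2\varepsilon/\|v_i\|\le1/2$. It follows that

$$\|t^{(i)}\|\le3\varepsilon|c_i|,\qquad |c_i|\ge\Omega/2.\tag{5.2}$$

*Decoding.* Let $Q$ be the least power of two with $Q\ge s\|t^{(q)}\|_\infty+1$. Starting from $a_0=\log|\alpha|$, choose integers $z_i$ of magnitude at most $s^2\Omega$, and put
$$e_i=z_i-\sum_{l<i}\mu_{il}e_l,\qquad a_i=a_{i-1}-e_ic_i.$$
Choose $z_i$ to minimize $|a_i|$ if $i$ is free, and to minimize $|e_i|$ otherwise. Reject as soon as $|e_i|>s\|v_i\|$. Reject also if $|a_q|>Q$.

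Suppose $a_0=u^Tt+\gamma$ with $u\in\{-1,0,1\}^s$ and $|\gamma|\le1$. By induction,
$$z_i=u^Tw_i,\qquad e_i=u^Tv_i,\qquad a_i=u^Tt^{(i)}+\gamma.$$
Indeed, these values give $|a_i|<|c_i|/2$ for free $i$, by (5.2), and $|e_i|<1/2$ for the other $i$. So they are the unique minimizers, and $\alpha$ is accepted.

*Codes.* Put $\hat c_i=0$ if $i$ is not free. For free $i$, in decreasing order, give $\hat c_i$ the sign of $c_i$ and the magnitude
$$2s\Big(Q+\sum_{l>i}s\|v_l\|_1|\hat c_l|\Big)+s^3+1.$$
Define $\varphi(\alpha)=\sum_ie_i\hat c_i+a_q$, and obtain $\tilde\varphi(\alpha)$ by rounding $a_q$ down. By (5.1), the length is $O(s^2)$.

To verify (4.1), take a signed sum of at most $2N\le2s$ accepted logarithms. Let $E_i$ be the corresponding signed sum of their values $e_i$. If all $E_i$ vanish, the two sums in (4.1) are equal. Otherwise the first nonzero $E_i$ is an integer, by the recurrence for $e_i$. This $i$ is free, since otherwise $|E_i|\le8s^2\varepsilon<1$.

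Every accepted number satisfies $|a_i|\le3s^2\|t^{(i)}\|+2$. By (5.2), the left sum in (4.1) therefore differs from $E_ic_i$ by at most
$$18s^3\varepsilon|c_i|+4s+s^3<|c_i|.$$
By construction, the right sum differs from $E_i\hat c_i$ by less than $|\hat c_i|$. The signs agree.

*Cost.* Logarithms are represented by their exponentials. The entries of $\Delta_it^{(i)}$ are integer combinations of the $t_j$ with $O(s^2)$-bit coefficients. Their ratios can thus be approximated to $O(s^2)$ bits by comparing powers, which yields the required directions. Each step tries $O(s^2)$ values of $\omega$.

The lattice $\mathcal L$ is generated by vectors of length at most 1. By the last assertion of Proposition 2.3, the reduced basis has entries of $O(s^2)$ bits. Its remaining vectors, once projected, provide the basis for the next step. Thus the construction takes $O(s^3)$ reductions, each costing $O(s^9)$ operations including rounding. The other work is well within $O(s^{15})$.

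During decoding we store $2^{K_ia_i}$, where $K_i=\prod_{l\le i}\Delta_{l-1}\Delta_l$. We have
$$K_ia_i=\Delta_{i-1}\Delta_i\,(K_{i-1}a_{i-1})-(\Delta_{i-1}e_i)(K_{i-1}\Delta_ic_i).$$
Because the $w_l$ extend to a basis of $\mathbb Z^s$, some integer vector $u$ has $u^Tw_l=z_l$ for all $l\le i$. Hence $e_i=u^Tv_i$, and $\Delta_{i-1}e_i$ is an integer of $O(s^2)$ bits. The last factor is an integer combination of the $t_j$, and we precompute its exponential. Each step, including the binary search for $z_i$, then costs $O(s^2)$ operations. Rounding $a_q$ costs the same, given $2^{K_q}$. The total is $O(s^3)$. ∎

THEOREM 5.1. *For arbitrary real coefficients, (P) can be solved deterministically in $O(m^{41}n^3)$ operations.*

PROOF. Take $s$ from Proposition 5.1. Maintain a list of tame numbers, initially empty, and let $t$ consist of the logarithms of their magnitudes, padded with zeros. Solve the $O(m)$ partition problems of Proposition 4.1 by Proposition 4.4, using the decoder of Proposition 5.2. Since $s\le N^{2+o(1)}$, its length and cost are within the permitted bounds. Whenever a tame number is rejected, add it to the list, rebuild the decoder, and repeat the current partition problem.

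The logarithm of a rejected number is at distance greater than 1 from every $\{-1,0,1\}$-combination of the earlier ones. By Proposition 5.1, there are fewer than $s$ rejections. There are thus $O(s)$ attempts in all, each costing $N^{37.96+o(1)}s^2+O(s^{15})$. The total is $m^{37.96+o(1)}(mn)^3$. ∎

Since $(mn)^3\le m^6$, Theorems 4.1 and 5.1 combine as follows.

COROLLARY 5.1. *If the coefficients of (P) are real algebraic integers, and $d$ and $L$ are given, then (P) can be solved deterministically in $O(m^{38}\min\{\log(dL),(mn)^3\})$ operations.*

## 6. Remarks

1. Upper bounds on $d$ and $L$ may replace their true values. For example, suppose every coefficient is plus or minus the square root of an integer of $m^{O(1)}$ bits. Then $d\le2^{mn+m+n}$, and Corollary 5.1 gives $O(m^{39}n)$ operations. For small $d$ and $L$, the classical methods remain faster than ours.

2. Full column rank was used in Theorem 5.1 only to ensure $n=O(m)$. As in [9], a column basis of the matrix formed by $A$ and $c^T$ reduces any instance to $n\le m+1$ in $O(nm^2)$ operations. The general bound $O(nm^2+m^{50})$ of [9] therefore becomes $O(nm^2+m^{44})$ in the real-number model.

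3. The algorithm of [9] also charges bit costs for its control data and keeps numbers of polynomial length on rational input. We have proved neither property, and our decoder uses repeated squaring freely. The improvement claimed here concerns only the number of real operations. The hidden constants are very large.
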